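# Universal Soft Modes of Disordered Networks Conditioned on Stability, from Complete to Sparse Quasirandom Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks whose stiffness matrix is random, is supported on a given graph, and is conditioned to be positive definite. Two numbers control their soft modes: the spectral distance $\lambda$ of the graph from the complete graph, and the roughness $\delta$ of the stiffness density relative to its pressure against the stability threshold. Suppose that both tend to zero, and that the mass matrix has bounded condition number and is diagonal or subject to a sign symmetry. We prove that the lowest frequencies then have Bessel statistics, that their modes have Gaussian amplitudes, and that the mode count is linear in frequency over an explicit window. The couplings need not be independent, and the degree may diverge arbitrarily slowly, which is optimal for Erdős–Rényi graphs. For complete graphs with $\delta=O(N^{-1/2})$ the window reaches the macroscopic scale, giving the spectral dimension one proposed by Feinberg and Riser. For the least biased ensemble with equal masses, we also prove that the softest modes are extended on all Ramanujan graphs of fixed degree at least nine.

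***Introduction.*** Near a stable equilibrium, a system with $N$ degrees of freedom is described by two real positive definite matrices, the mass $M$ and the stiffness $K$. Its normal modes solve

$$K\mathbf A=\omega^2M\mathbf A,\qquad \mathbf A^TM\mathbf A=\operatorname{Tr}M. \tag{1}$$

We order the frequencies as $\omega_1\le\dots\le\omega_N$, and write $\mathcal N(\omega)$ for the number not exceeding $\omega$. For random chains with nearest-neighbor couplings, the study of $\mathcal N$ goes back to Dyson [1].

Feinberg and Riser [2] examined the other extreme, in which everything is coupled to everything. In composite pendula, and in a model with Wishart mass and stiffness, they found a plateau in the density of frequencies, that is, $\mathcal N(\omega)\propto\omega$ at small $\omega$. They proposed that this is universal among highly connected systems. They also observed collective modes numerically in the Wishart model, and left the level statistics open. Their work raises two questions. What causes the plateau, and how much connectivity is enough?

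We answer both for systems drawn from a smooth distribution and conditioned on stability. When the distribution presses against the stability threshold, soft modes accumulate there, and the height of the plateau is proportional to the square root of the pressure. The connectivity needed is good expansion, which very sparse graphs can have. We begin with an example in which the mechanism yields exact identities.

***Least Biased Stable Networks.*** Fix a graph on $\{1,\dots,N\}$. Let $V$ be the space of symmetric matrices that vanish off the diagonal and the edges, and let $\mathcal C\subset V$ be the cone of positive definite ones. Write $\partial_{ii}$ and $\partial_{ij}$ for the derivatives in the free entries. Throughout, $K$ has density $\rho=e^{-H}$ on $\mathcal C$, where $\rho\ge0$ is continuously differentiable on all of $V$. Put

$$p_i=M_{ii}/\operatorname{Tr}M,\qquad p=\operatorname{diag}(p_i),\qquad \bar u=\sum_ip_iu_i .$$

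At almost every point of the convex surface $\partial\mathcal C$ there is a unique inward unit normal $\mathbf n$. Every null vector $v$ of $K$ gives a supporting functional $X\mapsto v^TXv$. At such a point all null vectors therefore have proportional squared entries, which forces the kernel to be one-dimensional. Normalize $\overline{v^2}=1$, and define the *contact measure* $\nu$ on $\partial\mathcal C$ by

$$\rho\,\langle X,\mathbf n\rangle\,dS=\tfrac12\,v^TXv\,d\nu\qquad(X\in V). \tag{2}$$

We also use the compliance $C=K^{-1}$. It is the Gram matrix of the columns $\xi_i$ of $C^{1/2}$. Set

$$\mathcal T=\sum_ip_i\,\xi_i\xi_i^T,\qquad s_i=1/C_{ii},\qquad \mu_i=\sum_jp_j\,(C_{ij}/C_{ii})^2 .$$

By Schur's formula, $s_i-K_{ii}$ and $\mu_i$ do not depend on $K_{ii}$. Moreover,

$$\mu_i/s_i^2=(CpC)_{ii}=\xi_i^T\mathcal T\xi_i\le\|\mathcal T\|/s_i . \tag{3}$$

The stable ensemble of maximal entropy at given mean trace is, in suitable units, $H=\frac12\operatorname{Tr}K+\text{const}$. We call it *flat*. In statistics it is a G-Wishart law, whose Schur complements on cliques are known to be Wishart matrices [3]. That fact has a strong consequence for the modes.

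**Theorem 1.** *Take the flat ensemble with $M=I$ on a $d$-regular graph. Suppose that the second largest adjacency eigenvalue is at most $\theta d$, with $\theta<2/\pi$. Then $N\omega_1^2$ is exponential with mean $2$, and the lowest mode satisfies*

$$\mathbb E\Big(\frac1N\sum_i|A_i|\Big)^2\ge\frac{2/\pi-\theta}{1-\theta}. \tag{4}$$

*There are also $\alpha,c>0$, depending only on $\theta$, and a random variable $Z$ with $\mathbb P(Z>t)\le c\,t^{-1/(1+\alpha)}$, such that every mode satisfies*

$$\frac1N\sum_i|A_i|^{2+2\alpha}\le Z\,(N\omega^2)^{1+\alpha}. \tag{5}$$

By Hölder's inequality, a mode with $N\omega^2=O(1)$ puts a vanishing fraction of its norm on any $o(N)$ sites, in probability. Since $2\sqrt8/9<2/\pi$, this applies to all Ramanujan graphs of degree $d\ge9$. It also applies to random regular graphs of these degrees [4].

*Proof.* Let $X\neq0$ be diagonal and nonnegative. Each $K\in\mathcal C$ is uniquely $K_0+tX$ with $K_0\in\partial\mathcal C$ and $t>0$. The volume element is $\langle X,\mathbf n\rangle\,dS\,dt$, and $\rho(K)=\rho(K_0)e^{-t\operatorname{Tr}X/2}$. By (2), $t$ is exponential with rate $\frac12\operatorname{Tr}X$, and

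$$K_0\ \text{ has law }\ \frac{v^TXv}{\operatorname{Tr}X}\,d\nu . \tag{6}$$

We use this three times. For $X=I$ we have $t=\omega_1^2$. This gives the exponential law, and shows that the lowest mode $\mathbf A$ is distributed as $v$ under $\nu$, up to sign.

Next let $X$ project onto the endpoints of an edge $ij$, and fix all entries outside this $2\times2$ block. The Schur complement $\Sigma$ on the block has density proportional to $e^{-\operatorname{Tr}\Sigma/2}$ on positive matrices. Its lowest eigenvector $e=(\cos\phi,\sin\phi)$ is therefore uniformly distributed. The null vector of $K_0$ is an extension of $e$ by a linear map that depends only on the fixed entries. Hence $(v_i,v_j)=\pm Re$, where $R^{-2}=e^TQe$ for a positive matrix $Q$ independent of $\phi$. For even $\psi\ge0$ with $\psi(0)=0$, (6) gives

$$\mathbb E\,\psi(A_i,A_j)=2\,\mathbb E\big[R^{-2}\psi(Re)\big].$$

In particular, on every edge of every graph,

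$$\mathbb E|A_iA_j|=2/\pi . \tag{7}$$

If $q=\|Q\|$, then $q\cos^2(\phi-\phi_0)\le R^{-2}\le q$ for an angle $\phi_0$ determined by $Q$. For $0\le\alpha<\frac12$ it follows that

$$\mathbb E|A_iA_j|^{1+\alpha}\ge\frac{c_\alpha}2\,\mathbb E\big(|A_i|^{2+2\alpha}+|A_j|^{2+2\alpha}\big),\qquad c_\alpha=\frac{2\,\mathbb E|\cos\phi\sin\phi|^{1+\alpha}}{\mathbb E|\cos\phi|^{-2\alpha}} .$$

Put $u_i=|A_i|^{1+\alpha}$. The average of $u_iu_j$ over the edges is at most $\theta\,\overline{u^2}+(1-\theta)\bar u^2$. Thus

$$(c_\alpha-\theta)\,\mathbb E\,\overline{u^2}\le(1-\theta)\,\mathbb E\,\bar u^2\le1-\theta .$$

At $\alpha=0$ this is (4). Since $c_\alpha\to2/\pi$ as $\alpha\to0$, we may fix $\alpha>0$ with $c_\alpha>\theta$. Then $\mathbb E\,\overline{u^2}$ is bounded in terms of $\theta$.

Finally let $X$ project onto the site $i$. Then $t=s_i$ and $v_i^2=1/\mu_i$, so $\mathbb E\mu_i^{-\alpha}=\mathbb Eu_i^2$. On the event $N\omega_1^2\ge\eta$, (3) gives $s_i\ge\eta\mu_i$. Integrating over $s_i$,

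$$\mathbb E\big[C_{ii}^{1+\alpha};\,N\omega_1^2\ge\eta\big]\le\frac{\mathbb Eu_i^2}{2\alpha\eta^\alpha}.$$

The complementary event has probability at most $\eta/2$. Taking $\eta=t^{-1/(1+\alpha)}$ gives the stated tail for $Z=N^{-1}\sum_iC_{ii}^{1+\alpha}$. Every mode obeys $A_i^2\le N\omega^2C_{ii}$, and (5) follows. ∎

***The General Random Matrix Model.*** Dean and Majumdar [5] found an inverse square root density of eigenvalues for Gaussian matrices conditioned to lie above a wall. Their analysis rests on rotational invariance. Uniform correlation matrices can likewise be studied through a Wishart representation [6], and global densities are known for Wishart ensembles on certain special graphs [7]. On a general graph, even the normalization of the flat ensemble is complicated [8].

For $K=X^TX$ with independent entries in $X$, Tao and Vu [9] proved universality of the lowest eigenvalues. Che and Lopatto [10] treated sparse $X$ with polynomially growing degree. In those models positivity is automatic, whereas conditioning on it couples all the entries. Exact identities yield long-range order in the hyperbolic sigma model, which is tied to a positive random Schrödinger operator with hoppings of one sign [11]. Our couplings take both signs.

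We borrow the random sampling of the inverse from [9], and the averaging over a diagonal entry from Wegner [12]. The additional idea is that a sparse expander cannot be distinguished from the complete graph by functions of a Gram matrix.

*Connectivity.* Let $J$ be the matrix of ones, and define

$$\lambda=\min_P\|P-J/N\|, \tag{8}$$

where $P$ ranges over symmetric matrices with nonnegative entries supported on the edges. Adding edges can only decrease $\lambda$. Since $P_{ii}=0$, we have $\lambda\ge1/N$, with equality for the complete graph and $P=(J-I)/N$. For a regular graph, $\lambda$ is at most the second largest modulus of an eigenvalue of the normalized adjacency matrix.

*Roughness.* We say that $K$ has *pressure* $\kappa>0$ and *roughness* $\delta$ if, for all sites and edges,

$$\mathbb E\,(2\partial_{ii}H-\kappa)^2\le\delta^2\kappa^2,\qquad \mathbb E\,(\partial_{ij}H)^2\le\delta^2\kappa^2 . \tag{9}$$

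The natural unit of frequency is then

$$\omega_0=(\kappa\operatorname{Tr}M)^{-1/2}.$$

*Masses.* We assume the following.

**(M)** $M$ is independent of $K$, its condition number is at most a fixed constant $a$, and the law of at least one of $K,M$ is invariant under conjugation by diagonal sign matrices.

The last requirement is automatic for diagonal $M$.

Let $\mathcal W_r$ be an $r\times r$ positive definite matrix with density proportional to $e^{-\operatorname{Tr}\mathcal W/2}$. Ramírez and Rider [13, Theorem 1] show that $r$ times its lowest eigenvalues converge jointly in law to points $0<\Lambda_1<\Lambda_2<\cdots$. This is the Bessel hard-edge process with Dyson index one and Laguerre parameter one.

**Theorem 2.** *Along any sequence of systems satisfying (M), with $\lambda\to0$ and $\delta\to0$, the following hold for each fixed $k$.*

*(a) The vector $(\omega_1^2,\dots,\omega_k^2)/\omega_0^2$ converges in law to $(\Lambda_1,\dots,\Lambda_k)$.*

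*(b) For every continuous even $\psi$ of at most quadratic growth, the $k$th mode satisfies*

$$\frac1N\sum_i\psi(A_i)\to\int\psi(x)\,\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx\quad\text{in probability}.$$

**Theorem 3.** *Consider a sequence of systems satisfying (M), and let $n\to\infty$. Suppose that either*

*(i) $n(\lambda+\delta)\to0$, or*

*(ii) the graph is complete and $n(N^{-1}+\delta^2)\to0$.*

*Then at $\omega=n\omega_0$, in probability,*

$$\mathcal N(\omega)=(1+o(1))\,\frac2\pi\sqrt{\kappa\operatorname{Tr}M}\;\omega . \tag{10}$$

Here are three families of examples.

*Sparse random graphs.* An Erdős–Rényi graph of mean degree $d\to\infty$ has $\lambda=O(d^{-1/2})$ with probability tending to one. Indeed, one may take $P$ to be $1/d$ times the adjacency matrix, after deleting the edges at vertices of degree above $2d$ [14]. The flat ensemble has $\delta=0$, so Theorem 2 holds however slowly $d$ diverges.

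This is optimal. For $M=I$, the lowest squared frequencies of the connected components are independent exponentials, with rates proportional to their sizes. At bounded $d$, the lowest mode therefore sits on an isolated vertex with probability bounded away from zero.

*Other coupling laws.* Let $H=\frac d2\operatorname{Tr}K+\sum_{ij}W_{ij}(\sqrt d\,K_{ij})+\text{const}$, where the sum is over edges and the $e^{-W_{ij}}$ are $C^1$ probability densities with $|W_{ij}'|\le B$. Then $\kappa=d$ and $\delta=B/\sqrt d$ satisfy (9). This includes Cauchy, Student and logistic couplings. More generally, one may add to $\frac\kappa2\operatorname{Tr}K$ any function whose partial derivatives are uniformly $o(\kappa)$, provided the density remains normalizable.

*Wigner matrices conditioned on stability.* Here the pressure is not put in by hand. Let $X$ be symmetric with zero diagonal and independent entries of variance one and density $e^{-W}$, where $W$ is even and $0<c\le W''\le c'$. Fix $0<k<2$, and condition $\hat K=kI+X/\sqrt N$ to be positive definite. Then Theorem 2(a) and Theorem 3(ii) hold with $\kappa\asymp N$ and $\delta=O(N^{-1/2})$.

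To see this, put $K_{ij}=\sqrt{y_iy_j}\,\hat K_{ij}$. Take the $y_i$ independent, with a smooth density $\varrho$ supported within $N^{-1/2}$ of $1$ and of Fisher information $O(N)$. All frequencies change by factors $1+O(N^{-1/2})$, and

$$2\partial_{ii}H=\frac1k\Big(\frac{S_i}{y_i}-2\frac{\varrho'(y_i)}{\varrho(y_i)}\Big),\qquad \partial_{ij}H=\frac{\sqrt N\,W'(X_{ij})}{\sqrt{y_iy_j}},$$

where $S_i=N-1-\sum_jX_{ij}W'(X_{ij})$. Conditioning on a convex set preserves uniform log-concavity. Sign symmetry and the Brascamp–Lieb inequality [15] thus give $\mathbb EX_{ij}^2=O(1)$ and $\operatorname{Var}S_i=O(N)$. With $\kappa=\mathbb ES_1/k=O(N)$, both left sides of (9) are $O(N)$.

It remains to bound $\kappa$ below. Let $\mathcal Z(k)$ be the unconditioned probability of stability. Substituting $X\to kX$ in its integral gives $(\log\mathcal Z)'(k)=N\kappa/2$. The function $\log\mathcal Z$ is concave by Prékopa's theorem [15]. Also $\mathcal Z(3)\to1$, while $\mathcal Z(k)\le e^{-c''N^2}$ by the semicircle law and concentration of linear statistics [16]. Concavity then bounds $\kappa/N$ away from zero.

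***Level Statistics.*** We rescale $K$ so that $\kappa=1$, and assume $\delta\le1$. Constants may depend on $a$.

Let $D$ be an independent diagonal matrix of uniform signs. By (M), replacing $M$ with $DMD$ preserves the law of the frequencies and of the moduli $|A_i|$. After conditioning on the original $M$, we may therefore assume that

$$M/\operatorname{Tr}M=p+M',\qquad M'=DM_0D .$$

Here $p$ and $M_0$ are deterministic, $M_0$ has zero diagonal, $\|M_0\|\le a/N$, and $1/(aN)\le p_i\le a/N$.

Let $P$ attain (8). For probability vectors $q,q'$ with entries at most $a/N$, put $w_{ij}=Nq_iP_{ij}q'_j$. For vectors $X_i,Y_j$ in any Euclidean space, (8) gives

$$\Big|\sum_{i,j}(w_{ij}-q_iq'_j)\langle X_i,Y_j\rangle\Big|\le a\lambda\Big(\sum_iq_i|X_i|^2\sum_jq'_j|Y_j|^2\Big)^{1/2}. \tag{11}$$

This is a vector form of the expander mixing lemma [17]. It is deterministic, so the vectors may depend on $K$. In particular, $\sum w_{ij}\le1+a\lambda$.

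Given all entries except $K_{ii}$, the density of $s_i$ is bounded by the integral of the modulus of its derivative. That bound is

$$\beta_i=\mathbb E\big[\,|\partial_{ii}H|\ \big|\ \text{other entries}\big],\qquad \mathbb E\beta_i^2\le1 . \tag{12}$$

**Lemma 1.** *Fix $r$, and let $\lambda,\delta\to0$. Choose sites $i_1,\dots,i_r$ independently of each other and of $K$, from any laws with atoms at most $a/N$. Then $\Gamma=(C_{i_bi_c})_{b,c\le r}$ converges in law to $\mathcal W_r^{-1}$.*

*Proof.* By (12), $\mathbb P(C_{ii}>L)\le1/L$. Hence $\Gamma$ is tight. Consider any limiting law on positive semidefinite matrices.

For $F\in C_c^1$ and a symmetric $r\times r$ matrix $E$, let $\mathcal L_EF$ be the derivative of $F$ at $\Gamma$ in the direction $-\Gamma E\Gamma$. We claim that in the limit

$$\mathbb E\,\mathcal L_EF=\tfrac12\operatorname{Tr}E\;\mathbb EF . \tag{13}$$

First take $E=e_1e_1^T$. Then $\mathcal L_EF$ is the derivative of $F(\Gamma)$ in $K_{i_1i_1}$. Integrate by parts in that entry. There is no boundary term, because $\Gamma_{11}\to\infty$ at the stability threshold. By (9), we obtain (13) with error $O(\delta)$.

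Now take $E=e_1e_2^T+e_2e_1^T$. If $i_1i_2$ is an edge, then $\mathcal L_EF$ is the derivative in $K_{i_1i_2}$. At both ends of the stability interval of this entry, the $2\times2$ Schur complement becomes singular, so $\Gamma$ diverges. Hence $\mathbb E\mathcal L_EF=O(\delta)$ on every edge, and also after averaging $(i_1,i_2)$ with the weights $w$.

We may replace $w$ by the product law at a cost $o(1)$. Indeed, the continuous function $\mathcal L_EF$ vanishes unless all $\Gamma_{bb}\le L$, for some $L$. On that compact set of positive semidefinite matrices, approximate it uniformly by a polynomial. Fix $K$ and $i_3,\dots,i_r$. Each monomial, multiplied by the indicator of this set, has the form $\langle X_{i_1},Y_{i_2}\rangle$. Here $X_i$ and $Y_i$ are multiples of $\xi_i^{\otimes m}$ with bounded norm, and $m$ is the exponent of $\Gamma_{12}$. By (11), each monomial contributes $O(\lambda)$. This proves (13).

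The limiting $\Gamma$ is invertible. To see this, let $R_\eta=\eta(\Gamma+\eta)^{-1}$. Apply (13) to $F\cdot(R_\eta)_{bc}$, with $E$ the basis matrix for the entry $bc$, and sum over $b\le c$. Since $\|R_\eta\Gamma\|\le\eta$ and $\|(\Gamma+\eta)^{-1}\Gamma\|\le1$, the left side is $O(\eta)$. The right side tends to $\frac12\mathbb E[F\dim\ker\Gamma]$ as $\eta\to0$. As $F$ is arbitrary, the kernel is trivial almost surely.

In the variable $\Sigma=\Gamma^{-1}$, the operator $\mathcal L_E$ is the derivative in the constant direction $E$. Thus (13) says that $e^{\operatorname{Tr}\Sigma/2}$ times the law of $\Sigma$ has zero distributional gradient on the positive cone. It is therefore a multiple of Lebesgue measure. ∎

The next lemma disposes of the off-diagonal masses. For positive definite $G$, define

$$\Theta_L(G)=\sum_{i:\,G_{ii}>L}p_i\,(GpG)_{ii}.$$

**Lemma 2.** *If $G$ is independent of $D$, then for every $L>0$,*

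$$\mathbb E_D\|G^{1/2}M'G^{1/2}\|_{\rm HS}^2\le c\Big(\frac{L^2}N+\sqrt{\Theta_L(G)\,\Theta_0(G)}\Big).$$

*Proof.* Let $\Pi$ project onto the sites with $G_{ii}>L$, and put $\Pi'=I-\Pi$. Write $M'=\Pi'M'\Pi'+\Pi M'+\Pi'M'\Pi$. Averaging over the signs, the first term contributes

$$\sum_{i,j:\ G_{ii},G_{jj}\le L}(M_0)_{ij}^2\,(G_{ii}G_{jj}+G_{ij}^2)\le2a^2L^2/N .$$

Each of the other two contributes at most $\|M'\|^2\,\|\Pi G\|_{\rm HS}\|G\|_{\rm HS}\le a^4\sqrt{\Theta_L\Theta_0}$. ∎

*Proof of Theorem 2(a).* The numbers $\omega_0^2/\omega_k^2$ are the eigenvalues of

$$\mathcal T_M=\mathcal T+C^{1/2}M'C^{1/2}.$$

We will show that a finite sample approximates this operator in norm. The main point is to exclude localized modes, which a sample would miss.

First, $\|\mathcal T\|\ge x$ exactly when $K-p/x\notin\mathcal C$. Since $\mathcal C+tp\subset\mathcal C$ for $t\ge0$,

$$\mathbb P(\|\mathcal T\|\ge x)=\int_{\mathcal C}\big[\rho(K)-\rho(K+p/x)\big]dK\le\frac1x\sum_ip_i\,\mathbb E|\partial_{ii}H|\le\frac1x .$$

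On the event $\|\mathcal T\|\le x$, (3) gives $s_i\ge\mu_i/x$. Integrate $\mu_i/s_i^2$ over $\mu_i/x\le s_i<1/L$, using (12). This yields

$$\mathbb E\big[\Theta_L(C);\,\|\mathcal T\|\le x\big]\le x\Big(\sum_ip_i\,\mathbb P(\mu_i<x/L)\Big)^{1/2}.$$

By Markov's inequality in the definition of $\mu_i$, the last sum is at most $2\,\mathbb P\big((\Gamma_{12}/\Gamma_{11})^2\le2x/L\big)$, with both sites sampled from $p$. By Lemma 1, this is small for large $L$. Consequently, for every $\varepsilon>0$,

$$\lim_{L\to\infty}\ \limsup\ \mathbb P\big(\Theta_L(C)>\varepsilon\big)=0, \tag{14}$$

where the inner limit is along the sequence of systems.

Split $\mathcal T=\mathcal T^{\le}+\mathcal T^{>}$ according to whether $C_{ii}\le L$. Then

$$\|\mathcal T^>\|_{\rm HS}^2\le\operatorname{Tr}\mathcal T^>\mathcal T=\Theta_L(C).$$

Also $\Theta_0(C)\le\Theta_L(C)+L\|\mathcal T\|$ is bounded in probability. Lemma 2 and (14) show that $\|\mathcal T_M-\mathcal T\|\to0$ in probability.

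Now sample $i_1,i_2$ uniformly and $i_3,\dots,i_r$ from $p$. Put $\mathcal T_r=r^{-1}\sum_b\xi_{i_b}\xi_{i_b}^T$, and split it in the same way. Independence of the sites gives

$$\mathbb E\|\mathcal T_r^\le-\mathcal T^\le\|_{\rm HS}^2=O(L^2/r).$$

For the remainder, $\|\mathcal T_r^>\|\le r^{-1}\sum_b\Gamma_{bb}\mathbf 1(\Gamma_{bb}>L)$. By Lemma 1, we may estimate this for $\Gamma=\mathcal W_r^{-1}$. Given the spectrum, orthogonal invariance shows that $\Gamma_{bb}$ has mean $t_r=\operatorname{Tr}\Gamma/r$ and second moment at most $3t_r^2$. The remainder thus has conditional mean at most $3t_r^2/L$.

The variables $t_r$ are tight. Indeed, the Paley–Zygmund inequality gives $\Gamma_{11}\ge t_r/2$ with conditional probability at least $1/12$, and $1/\Gamma_{11}$ is exponential with mean $2$.

Choosing first $L$ and then $r$ large, we conclude that

$$\lim_{r\to\infty}\ \limsup\ \mathbb P\big(\|\mathcal T_M-\mathcal T_r\|>\varepsilon\big)=0 . \tag{15}$$

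The nonzero eigenvalues of $\mathcal T_r$ are those of $\Gamma/r$. Weyl's inequality, Lemma 1 and [13] complete the proof. ∎

***Mode Shapes and Participation.*** The same sample also determines the eigenvectors.

*Proof of Theorem 2(b).* Let $\tau$ be the $k$th largest eigenvalue of $\mathcal T_M$, with unit eigenvector $u$. The corresponding solution of (1) is

$$A_i=\langle\xi_i,u\rangle/\sqrt\tau .$$

Define $\tau_r,u_r$ in the same way for $\mathcal T_r$. Then $\langle\xi_{i_b},u_r\rangle/\sqrt{\tau_r}=\sqrt r\,y_b$, where $y$ is the corresponding unit eigenvector of $\Gamma$.

The points $\Lambda_k$ are distinct and finite. Hence (15) implies that $(\tau_r,u_r)$ approximates $(\tau,\pm u)$. The norms of $\xi_{i_1}$ and $\xi_{i_2}$ are tight, so $\sqrt r\,(y_1,y_2)$ approximates $\pm(A_{i_1},A_{i_2})$.

By Lemma 1, $y$ is asymptotically uniform on the sphere, up to sign. Letting $r\to\infty$, we see that $|A_{i_1}|$ and $|A_{i_2}|$ converge to the moduli of two independent standard Gaussians. For bounded $\psi$, the first two moments of $N^{-1}\sum_i\psi(A_i)$ now give the claim.

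For quadratic growth, observe that $A_i^2\le L/\tau$ whenever $C_{ii}\le L$, while

$$\frac1N\sum_{i:\,C_{ii}>L}A_i^2\le a\|\mathcal T^>\|/\tau .$$

Thus (14) supplies the required uniform integrability. ∎

The squared amplitudes therefore follow the Porter–Thomas law. The participation ratio $(\sum_i|A_i|)^2/(N\sum_iA_i^2)$ tends to $2/\pi$, which is also the limit of the bound (4) as $\theta\to0$. The fourth-moment ratio used in [2] tends to $1/3$ after discarding $o(N)$ sites that carry a vanishing fraction of the norm. We do not control the fourth moment on those sites.

***Density of Modes.*** To count many modes we derive a loop equation with a boundary term. The divergence theorem and (2) give

$$\int Fv_i^2\,d\nu=2\,\mathbb E[F\partial_{ii}H-\partial_{ii}F], \tag{16}$$

$$\int Fv_iv_j\,d\nu=\mathbb E[F\partial_{ij}H-\partial_{ij}F]\qquad(ij\text{ an edge}). \tag{17}$$

These hold for bounded $C^1$ functions $F$ on $\overline{\mathcal C}$ whose relevant derivative is bounded. A cutoff at infinity can be removed because $\rho$ and $\nabla\rho$ are integrable on $\mathcal C$. In particular, $\nu$ has total mass $1+O(\delta)$.

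*Proof of Theorem 3.* In both cases $n\lambda\to0$, $n\delta^2\to0$ and $n/N\to0$. We use the weights $w$ of (11) with $q=q'=p$. Put

$$G=(K+n^2p)^{-1},\quad g_i=G_{ii},\quad h_i=\frac1{1+g_i},\quad\gamma_i=g_ih_i,\quad Y=n\bar\gamma .$$

The truncation from $g_i$ to $\gamma_i$ protects us against poorly connected sites. It will be removed in Step 4.

*Step 1: two bounds.* Since $\partial_{ii}\gamma_i=-\gamma_i^2$, equations (16) and (9) give

$$\int\overline{\gamma v^2}\,d\nu\le4\,\mathbb E\bar\gamma+\delta^2 . \tag{18}$$

If $0\le B\le G$ as quadratic forms, then $BpB\le B/n^2$. Apply (11) to the vectors $h_i(B^{1/2}e_i)^{\otimes2}$. We get

$$\sum_{i,j}w_{ij}h_ih_jB_{ij}^2\le(n^{-2}+a\lambda')\,\bar\gamma . \tag{19}$$

Here $\lambda'=\lambda$ in case (i). In case (ii) we may take $\lambda'=0$, because $w_{ij}\le p_ip_j$.

*Step 2: the loop equation.* Let $f$ and $\Phi$ be smooth, with

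$$0\le f(g)\le\frac1{1+g},\qquad |gf'(g)|\le\frac2{1+g},\qquad|\Phi|,|\Phi'|\le1 .$$

Write $f_i=f(g_i)$, and take $F=G_{ij}f_if_j\Phi(Y)$ in (17). With $B=n^2G\operatorname{diag}(p_kh_k^2)\,G\le G$, differentiation gives

$$\begin{aligned}-\partial_{ij}F={}&\Phi\,g_if_i\,g_jf_j+\Phi\,G_{ij}^2\big(f_if_j+2g_if_i'f_j+2g_jf_j'f_i\big)\\&+2n^{-1}\Phi'f_if_j\,G_{ij}B_{ij}.\end{aligned}$$

Multiply (17) by $n^2w_{ij}$ and sum over $i,j$.

In the first term above, and in the boundary term, use (11) to replace $w_{ij}$ by $p_ip_j$. For the boundary term the vectors are $f_iv_iG^{1/2}e_i$. By (18), these replacements cost $O(n\lambda\,\mathbb EY+n^2\lambda\delta^2)$.

By (19), the other two derivative terms contribute $O((n^{-1}+n\lambda)\mathbb EY)$. By (9), (19) and Cauchy–Schwarz, the term containing $\partial_{ij}H$ contributes

$$O\Big(\big[(n\delta^2+n^3\delta^2\lambda')\,\mathbb EY\big]^{1/2}\Big).$$

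Under (i) or (ii), all these errors are $o(1)(1+\mathbb EY)$. Hence

$$n^2\,\mathbb E\big[\Phi(Y)\,(\overline{gf})^2\big]=\int\Phi(Y)\,\Xi\,d\nu+o(1)(1+\mathbb EY), \tag{20}$$

where $\Xi=n^2y^TpGp\,y$ and $y_i=f_iv_i$. We have $pGp\le p/n^2$, and $Kv=0$ gives $v^TG^{-1}v=n^2$. Cauchy–Schwarz therefore yields

$$(\overline{fv^2})^2\le\Xi\le\overline{f^2v^2}. \tag{21}$$

*Step 3: concentration.* Take $f=h$ and $\Phi=1$. Then $(\mathbb EY)^2\le\mathbb EY^2\le1+o(1)(1+\mathbb EY)$, so $\mathbb EY=O(1)$.

For $f=h$, (21) gives $1-2\overline{\gamma v^2}\le\Xi\le1$. By (18), we may replace $\Xi$ by $1$ in (20). Moreover,

$$\sum_ip_i|\partial_{ii}Y|=n^{-1}\operatorname{Tr}pB\le n^{-1}\,\overline{h^2g}\le n^{-1}.$$

Thus (16) gives $\int\Phi(Y)d\nu=\mathbb E\Phi(Y)+o(1)$. Choosing $\Phi(Y)=\tanh(Y-1)$, we find

$$\mathbb E\big[(Y^2-1)\tanh(Y-1)\big]\to0 .$$

The integrand dominates a multiple of $(Y-1)^2$. Hence

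$$n\bar\gamma\to1\quad\text{in }L^2. \tag{22}$$

*Step 4: removal of the truncation.* Set

$$b=\max\{1,\,n(n/N)^{1/4}\}=o(n),\qquad\chi_i=\frac{bg_i}{1+bg_i}\ge\gamma_i .$$

Use (20) with $\Phi=1$ and $f=h\chi$. Since $f^2\le b\gamma$, equations (21) and (18) give

$$n\,\mathbb E\,\overline{\gamma\chi}\to0 . \tag{23}$$

Let a tilde denote the replacement of $n^2$ by $2n^2$. Put $\Delta_i=g_i-\tilde g_i$ and $\ell_i=\log(g_i/\tilde g_i)$. Then $0\le\ell_i\le1$ and $\partial_{ii}\ell_i=-\Delta_i$. Apply (16) to $(1-\ell_i)\gamma_i^2$. Its left side is nonnegative, so

$$\mathbb E\,\Delta_i\gamma_i^2\le2\,\mathbb E\gamma_i^3+\mathbb E\,\gamma_i^2|\partial_{ii}H|\le3\,\mathbb E\gamma_i^2+\delta^2 .$$

Using $h+\gamma=1$ and $\Delta h\le\gamma$ twice, we get $\Delta\chi\le\gamma\chi+\gamma^2+\Delta\gamma^2$. Together with (23), this gives

$$n\,\mathbb E\,\overline{\Delta\chi}\to0 . \tag{24}$$

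Finally, $0\le\Delta-(\gamma-\tilde\gamma)=\Delta(1-h\tilde h)\le2\Delta\chi$. Applying (22) at $n$ and at $\sqrt2\,n$, we obtain

$$n\bar\Delta\to1-2^{-1/2}\quad\text{in }L^1. \tag{25}$$

*Step 5: inversion.* Let $x_k$ be the eigenvalues of $p^{-1}K$, and let $\sigma_N$ place mass $1/n$ at each point $x_k/n^2$. The hypotheses are unchanged under $n\to\sqrt t\,n$. So for each $t>0$, (25) says that

$$\int\Big(\frac1{x+t}-\frac1{x+2t}\Big)d\sigma_N(x)\to t^{-1/2}-(2t)^{-1/2}. \tag{26}$$

Any subsequence has a further subsequence along which (26) holds almost surely for all rational $t$. The measures $(1+x)^{-2}\sigma_N$ then have bounded mass. Consider a weak limit on $[0,\infty]$, and write its restriction to $[0,\infty)$ as $(1+x)^{-2}\sigma$.

An atom at infinity would contribute a positive multiple of $t$ to (26), which is impossible for large $t$. Summing the limit of (26) over $t,2t,4t,\dots$ gives $\int(x+t)^{-1}d\sigma=t^{-1/2}$. Hence $d\sigma=dx/(\pi\sqrt x)$, and $\sigma_N[0,t]\to2\sqrt t/\pi$ in probability. This proves (10) for diagonal $M$.

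*Step 6: general masses.* Diagonalizing $p^{-1/2}Kp^{-1/2}$ shows that $n^2(GpG)_{ii}\le2\Delta_i$. By (24) and (25), in probability,

$$n^4\Theta_0(G)=O(n),\qquad n^4\Theta_{1/b}(G)=o(n).$$

Also $n^4/(b^2N)=o(n)$. Lemma 2 therefore gives $\|n^2G^{1/2}M'G^{1/2}\|_{\rm HS}^2=o(n)$ in probability.

For fixed $0<\eta<1$, there is consequently a subspace of codimension $o(n)$ on which

$$|n^2u^TM'u|\le\eta\,u^T(K+n^2p)u .$$

Apply the min–max principle to $K-n^2(p+M')$. It gives

$$\sigma_N\Big[0,\frac{1-\eta}{1+\eta}\Big]-o(1)\le\frac{\mathcal N(n\omega_0)}n\le\sigma_N\Big[0,\frac{1+\eta}{1-\eta}\Big]+o(1).$$

Letting $\eta\to0$ completes the proof. ∎

***Heat Capacity.*** A quantized mode contributes $k_{\rm B}\,(x/2)^2/\sinh^2(x/2)$ to the heat capacity, where $x=\hbar\omega/k_{\rm B}T$. This function of $x$ has integral $k_{\rm B}\pi^2/3$ over the half-line.

Suppose that $n=k_{\rm B}T/\hbar\omega_0$ satisfies the hypotheses of Theorem 3. Modes with large $x$ are negligible by (26), since the off-diagonal masses change each $\omega_k^2$ by a factor between $1/a$ and $a$. Summing over the remaining modes with (10), we obtain, in probability,

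$$C_V=(1+o(1))\,\frac{2\pi k_{\rm B}^2}{3\hbar}\sqrt{\kappa\operatorname{Tr}M}\;T .$$

In this temperature range the heat capacity is linear in $T$, rather than exponentially small as suggested in [2].

***What Is Universal at Small Frequencies.*** Under the hypotheses of Theorems 2 and 3, the graph, the law of the couplings and the mass matrix affect the soft spectrum only through the number $\kappa\operatorname{Tr}M$.

For complete graphs with $\delta=O(N^{-1/2})$, formula (10) holds throughout $1\ll\mathcal N\ll N$. It therefore also holds when one first lets $N\to\infty$ at fixed $n/N$ and then lets $n/N\to0$. This is the integrated form of the spectral dimension $d_S=1$ proposed in [2].

As a check, the real Wishart stiffness of [2] differs by rank one from the flat ensemble on the complete graph, scaled so that $\kappa=N/\sigma_K^2$. Its mass matrix has $\operatorname{Tr}M/N\to\sigma_M^2+m_0$. Formula (10) gives the plateau height $2\sqrt{\sigma_M^2+m_0}/(\pi\sigma_K)$ per degree of freedom, in agreement with the cubic equation of that paper.

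On sparse graphs, the plateau we prove contains a subextensive number of modes. At fixed degree, Theorem 1 gives extended modes. Theorem 2, which holds along arbitrary sequences, gives Bessel statistics up to an error that is small with $\lambda$ and $\delta$, uniformly in $N$. We do not know whether this error vanishes as $N\to\infty$ at fixed degree. Our hypotheses also exclude finite-range lattices and the pendula of [2]. The sum rule (7) does hold for the flat ensemble on lattices, and whether its soft modes are extended in three dimensions remains open.
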